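# Maximal Response-Based Global Identification of Overcomplete Dictionaries at Nearly Quadratic Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximal response criterion (MRC) learns an $m\times p$ dictionary by maximizing the sum of the $S$ largest responses to each signal. Its published guarantees are local, need a gap after the $S$-th largest coefficient, and stop at $S=O(m/\log p)$. This paper shows that the MRC identifies incoherent dictionaries globally, with no gap, when $S$ is a constant fraction of $p$ and $p$ is almost as large as $m^2$. For signals with white covariance, the outcome is decided by the sign of $(\kappa-3)(t^2-1)$, where $\kappa$ is the kurtosis of the coefficients and $t$ is the two-sided Gaussian quantile of $S/p$. If the sign is positive, almost all atoms of every global maximizer approach true atoms. If it is negative, almost all become orthogonal to every true atom. In the positive case, forbidding nearly parallel atoms gives recovery of the dictionary with vanishing mean squared error. Under further conditions, the unconstrained criterion achieves this by itself. For $S$ coefficients of equal magnitude, identification succeeds when $S/p<0.3173\ldots$ or $S/p>1/3$, and fails in between.**

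## I. Introduction

The aim of dictionary learning is to recover a collection of atoms from observed sparse combinations of them. A basic question about any learning criterion is how many atoms may be active at once before its optimizer stops revealing the dictionary.

We study this question for the *maximal response criterion* (MRC) of Schnass [1], which underlies the iterative thresholding and K-means algorithms [2], [3]. For an $m\times p$ dictionary, [1] proves exact local identification up to sparsity $S=O(\sqrt m)$ and approximate local identification up to $S=O(m/\log p)$. Shakeri and Bajwa [4], whose work is our starting point, state exact local identification in the latter range under a weakened decay condition on the coefficients. These arguments all require the $S$ largest responses to locate the support of the signal, so they cannot pass $S=m$. Global results that recover the sparse coefficients, such as [5], also have $S<m$.

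Denser coefficients can be handled by decomposing moment tensors [6]–[8]. For independent coefficients and generic dictionaries, this works for $p$ up to order $m^2$ [6]. Much less is known about simple optimization criteria. The $\ell_4$ criterion is analyzed in [9] for one atom at a time and bounded $p/m$. K-means is related to independent component analysis (ICA) in [10], and sign conditions for general contrasts are classical in square ICA [11]. In overcomplete ICA, a central difficulty is that several learned atoms may converge to the same true atom, which standard penalties can fail to prevent [12].

In this paper, we show that the MRC does not need to locate supports. For $S$ proportional to $p$, we replace the decay condition by a sharp sign condition that governs all global maximizers. This raises the admissible sparsity from $m/\log p$ to $m^2$ divided by logarithmic factors. We also prove that competition for the $S$ largest responses penalizes repeated atoms, which gives identification by the unconstrained criterion. The proofs use the variational formula for the sum of the largest entries of a vector [13], Gaussian interpolation with Stein's exchangeable pairs [14], and the quartic potential familiar from [7], [9].

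*Notational Convention:* The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms. The set $\mathcal D$ consists of the real $m\times p$ matrices with unit columns, and $A=p/m\ge1$. For $\Psi\in\mathcal D$, let
$$\mu(\Psi)=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|,\qquad \Delta(\Psi)=p^{-1}\|\Psi\Psi^T-AI\|_F^2 .$$
We call $\Psi$ *tight* if $\Delta(\Psi)=0$, and write $\mathcal D_\delta=\{\Psi\in\mathcal D:\mu(\Psi)\le1-\delta\}$. The vector $G$ is standard Gaussian in $\mathbb R^m$, and $\varphi$ is the standard normal density. Limits are taken as $m\to\infty$. Implicit constants depend only on parameters that are held fixed.

## II. System Model

We use the coefficient model of [1], [4]. Fix $D\in\mathcal D$ and a unit vector $c$ with $c_1\ge\dots\ge c_p\ge0$. A raw observation is
$$y_0=Dx+n_0,\qquad x_j=q_jc_{\pi(j)},\qquad n_0\sim\mathcal N(0,\sigma^2I),\tag{1}$$
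where the signs $q_j$ and the permutation $\pi$ are uniform, and all are independent of each other and of $n_0$.

The covariance of $y_0$ is $\Sigma=DD^T/p+\sigma^2I$. To keep the criterion from rewarding directions of large variance, we make the covariance white. Choose $v\ge\|\Sigma\|$, add independent $\mathcal N(0,vI-\Sigma)$ noise, and divide by $\sqrt v$. With $z=\sqrt p\,x$ and $\varepsilon=1/(pv)$, this gives
$$y=\sqrt\varepsilon\,Dz+n,\qquad n\sim\mathcal N(0,I-\varepsilon DD^T).\tag{2}$$
If $D$ is tight and $v=\|\Sigma\|$, nothing is added: (2) is a rescaling of (1), with $\varepsilon=m/(p(1+m\sigma^2))$.

The asymptotic MRC maximizes
$$F(\Psi)=\mathbb E\,T_\Psi(y),\qquad T_\Psi(y)=\max_{|\mathcal I|=S}\|\Psi_{\mathcal I}^Ty\|_1.\tag{3}$$

We measure incoherence through
$$Q(\psi)=\sum_j\langle\psi,d_j\rangle^4,\qquad \eta=\max_{\|\psi\|=1}\Big(Q(\psi)-\max_j\langle\psi,d_j\rangle^2\Big).$$
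The following assumptions hold throughout.

- **(A1)** $S/p\to\rho\in(0,1)$, $\sqrt p\,c_1=O(1)$, and $p\|c\|_4^4\to\kappa$.
- **(A2)** $\varepsilon\|D\|^2\le1-\beta^2$ for a fixed $\beta>0$, $\varepsilon\to0$, and $\lambda:=p\varepsilon^2\to\infty$.
- **(A3)** $\|D\|^2=O(A)$, $\eta\to0$, and $\Delta(D)=o(\lambda)$.

No decay of $c$ is assumed. For a tight frame at a fixed finite signal-to-noise ratio (SNR) $1/(m\sigma^2)$, (A2) says exactly that $m\ll p\ll m^2$. Section IV verifies (A3) for standard dictionaries.

Since $\|D\|^2\ge A$, the assumptions imply
$$\varepsilon\le\frac1A,\quad p=o(m^2),\quad A^2=o(p),\quad \max_{\|\psi\|=1}Q(\psi)\le1+\eta,\quad\sum_{k\ne j}\langle d_j,d_k\rangle^4\le\eta.\tag{4}$$

## III. Asymptotic Identifiability Results

Define $t>0$ by $\mathbb P(|G_1|>t)=\rho$, and set
$$\gamma=\tfrac1{12}(\kappa-3)(t^2-1)\varphi(t).$$
We compare a learned dictionary with $D$ using
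$$\operatorname{align}(\Psi)=\frac1p\sum_i\max_j\langle\psi_i,d_j\rangle^2,\qquad
\operatorname{dist}(\Psi,D)^2=\min_{\pi}\frac1p\sum_i\min_\pm\|\psi_i\pm d_{\pi(i)}\|^2,$$
where $\pi$ ranges over permutations.

**Theorem 1.** *Let $\mathcal C$ be $\mathcal D$, or $\mathcal D_\delta$ for a fixed $\delta\in(0,1)$. Let $\Psi\in\mathcal C$ satisfy $F(\Psi)\ge\max_{\mathcal C}F-o(\lambda)$.*

1. *If $\gamma>0$, then $\operatorname{align}(\Psi)\to1$. When $\mathcal C=\mathcal D_\delta$, also $\operatorname{dist}(\Psi,D)\to0$.*
2. *If $\gamma<0$, then $\operatorname{align}(\Psi)\to0$.*

The next result removes the constraint on coherence.

**Theorem 2.** *Let $\gamma>0$ and $p\varepsilon^3\to0$. Assume one of the following.*

*(a) $D$ is tight, $Q(d_j)$ does not depend on $j$, and $p\,\mu(D)^4\to0$.*

*(b) For some matrix $M$, the vectors $Md_j/\|Md_j\|$ form a tight frame and $\lambda(\eta+\|M-I\|)\to0$.*

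*Then every $\Psi\in\mathcal D$ with $F(\Psi)\ge\max_{\mathcal D}F-o(1)$ satisfies $\operatorname{dist}(\Psi,D)\to0$.*

*Outline of Proof:* We replace the selection of the $S$ largest responses by a threshold. This splits $F$ into a sum over single atoms and a nonnegative loss. Up to a constant, the sum is approximately $\gamma\varepsilon^2\sum_iQ(\psi_i)$. The loss is negligible at $D$ and its rotations, which gives Theorem 1. For Theorem 2 we bound the loss to accuracy $o(1)$, although $F$ has order $p$. Missing a fixed fraction of the true atoms increases the loss by a constant.

We use two thresholds: the *fixed* threshold $\tau(y)=t_m$ and the *radial* threshold $\tau(y)=t_m\|y\|/\sqrt m$. In each case $t_m$ is chosen so that $\mathbb P(|G_1|>\tau(G))=S/p$, and hence $t_m\to t$. Put
$$h_\psi(y)=(|\langle\psi,y\rangle|-\tau(y))_+,\qquad N_u=\#\{i:|\langle\psi_i,y\rangle|>u\}.$$
The convex function $u\mapsto Su+\sum_i(|\langle\psi_i,y\rangle|-u)_+$ has derivative $S-N_u$ almost everywhere, and its minimum over $\mathbb R$ is $T_\Psi(y)$. Therefore
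$$T_\Psi=S\tau+\sum_ih_{\psi_i}-\Gamma_\Psi,\qquad
\Gamma_\Psi=\int_\tau^\infty(N_u-S)_+\,du+\int_0^\tau(S-N_u)_+\,du\ge0.\tag{5}$$

We need four lemmas, which are proved in the appendix.

**Lemma 1.** *For either threshold there are numbers $\alpha_m$ and $\gamma_m\to\gamma$ such that, uniformly over unit vectors $\psi$,*
$$\mathbb Eh_\psi(y)=\alpha_m+\gamma_m\varepsilon^2Q(\psi)+O(\varepsilon^3+\varepsilon^2m^{-1/2})+O(\varepsilon^2A/m).$$
*The last term is absent when $D$ is tight.*

**Lemma 2.** *For the fixed threshold, $\|\Psi\|^2=O(A)$ implies $\mathbb E\Gamma_\Psi(y)=O(p\varepsilon^4+A\log p)$.*

**Lemma 3.** *For the radial threshold and $\varepsilon\le p^{-0.3}$, uniformly over $\Psi\in\mathcal D$,*
$$1+\mathbb E\Gamma_\Psi(y)=(1+o(1))\big(1+\mathbb E\Gamma_\Psi(G)\big).$$

Expand $\mathbf 1\{|x|>t\}=\sum_ka_k\mathsf h_k(x)$ in orthonormal Hermite polynomials, and set
$$f=2\varphi(t),\qquad b=\sum_{k\ge4}a_k^2,\qquad K_L(w)=\sum_{k=4}^La_k^2w^k.$$
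Only even $k$ contribute, so $K_L\ge0$. Also $b>0$, since the indicator is not a polynomial.

**Lemma 4.** *Use the radial threshold.*

*(i) Suppose $\|\Psi\|^2=O(A)$ and $\max_i\sum_{k\ne i}\langle\psi_i,\psi_k\rangle^4\to0$. Then $\mathbb E\Gamma_\Psi(G)=O(1+\Delta(\Psi))$. If $\Psi$ is also tight, then $\mathbb E\Gamma_\Psi(G)\le b/(2f)+o(1)$.*

*(ii) For fixed $L$, uniformly over $\Psi\in\mathcal D$ and $\omega\in[0,2]^p$,*
$$\mathbb E\Gamma_\Psi(G)\ge\frac1{pf}\Big[\sum_{i,j}\omega_jK_L(\langle\psi_i,d_j\rangle)-\tfrac12K_L(1)\|\omega\|^2\Big]-o(1).$$

*Proof of Theorem 1.* We first choose a threshold for which $\mathbb E\Gamma_{OD}(y)=o(\lambda)$ for every orthogonal matrix $O$. If $\varepsilon>p^{-0.3}$, then $A\le p^{0.3}$ and $\lambda\ge p^{0.4}$, so the fixed threshold works by Lemma 2. Otherwise the radial threshold works by Lemmas 3 and 4(i).

Since $\mu(D)\to0$, we have $OD\in\mathcal C$ for large $m$. By (5), Lemma 1 and $\Gamma_\Psi\ge0$,
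$$-o(\lambda)\le F(\Psi)-F(OD)\le\frac{\gamma_m\lambda}{p}\sum_i\big(Q(\psi_i)-Q(Od_i)\big)+o(\lambda).\tag{6}$$

If $\gamma>0$, take $O=I$. As $Q(d_i)\ge1$, we get $p^{-1}\sum_iQ(\psi_i)\ge1-o(1)$. The definition of $\eta$ gives $\operatorname{align}(\Psi)\to1$. Thus all but $o(p)$ columns of $\Psi$ lie within a common distance $o(1)$ of $\{\pm d_j\}$. In $\mathcal D_\delta$, no two of them can be near the same pair $\pm d_j$. Hence $\operatorname{dist}(\Psi,D)\to0$.

If $\gamma<0$, averaging over rotations gives an $O$ with $p^{-1}\sum_iQ(Od_i)\le3p/(m(m+2))\to0$. Then (6) gives $p^{-1}\sum_iQ(\psi_i)\to0$. The claim follows from $\max_j\langle\psi,d_j\rangle^2\le\sqrt{Q(\psi)}$. □

*Proof of Theorem 2.* Use the radial threshold. Let $D^\circ$ be $D$ in case (a), and the given tight frame in case (b). We claim that
$$\lambda\Big(\max_{\|\psi\|=1}Q(\psi)-\min_jQ(d_j^\circ)\Big)\to0.\tag{7}$$
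In case (b), this follows from (4) and $Q(d_j^\circ)\ge1-O(\|M-I\|)$.

In case (a), a maximizer $\psi$ has $Q(\psi)\ge1$. Up to sign, it therefore equals $d_j\cos\alpha+u\sin\alpha$ for some $j$, a unit vector $u\perp d_j$, and $0\le\alpha=o(1)$. Expanding fourth powers and using (4) and Hölder's inequality gives
$$Q(\psi)\le Q(d_j)-2\alpha^2+4\alpha\sum_{k\ne j}|\langle d_j,d_k\rangle|^3|\langle u,d_k\rangle|+o(\alpha^2).$$
The sum is at most $\mu(D)^2A$, so $Q(\psi)\le Q(d_j)+4\mu(D)^4A^2$. Since $\lambda A^2\le p$, this proves (7).

Next, the errors in Lemma 1 sum to $o(1)$ over $p$ atoms. Indeed, $p\varepsilon^3\to0$ and $\lambda^2=(p\varepsilon^3)(p\varepsilon)=o(m)$. In case (b) there is the further error $\lambda A^2/p$. It tends to zero because $\|D^TD\|_F^2\ge pA$, (4) and Cauchy–Schwarz give $(A-1)^2\le p\eta$.

Now $F(\Psi)\ge F(D^\circ)-o(1)$, (5) and (7) imply
$$\mathbb E\Gamma_\Psi(y)\le\mathbb E\Gamma_{D^\circ}(y)+o(1).$$
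The frame $D^\circ$ satisfies the hypotheses of Lemma 4(i). In case (b), this is because $\sum_k\langle d_j^\circ,d_k^\circ\rangle^4=(1+o(1))Q(M^Td_j^\circ)\le1+o(1)$. Lemmas 3 and 4(i) therefore give
$$\mathbb E\Gamma_\Psi(G)\le\frac b{2f}+o(1).\tag{8}$$

By Theorem 1, all but $o(p)$ columns of $\Psi$ lie within $o(1)$ of a signed true atom. Let $\ell_j$ count those near $\pm d_j$, and let $p_0$ count the indices with $\ell_j=0$. Then $\sum_j\ell_j=p-o(p)$ and $\sum_j(\ell_j-1)_+=p_0-o(p)$. The choice $\omega_j=\min(\ell_j,2)$ satisfies
$$\omega_j\ell_j-\tfrac12\omega_j^2\ge\tfrac12\ell_j+(\ell_j-1)_+ .$$
Keeping only the matched pairs in Lemma 4(ii), we obtain
$$\mathbb E\Gamma_\Psi(G)\ge\frac{K_L(1)}f\Big(\frac12+\frac{p_0}p\Big)-o(1).$$
Compare this with (8), and let $m\to\infty$ and then $L\to\infty$. Since $K_L(1)\to b>0$, we get $p_0=o(p)$, which proves the theorem. □

## IV. Discussion and Conclusion

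We first exhibit dictionaries that meet the assumptions. Suppose every $k_0$ columns of $D$ form a matrix of squared norm at most $2$, and write $\mu=\mu(D)>0$. Sort the entries of $w=D^T\psi$ by decreasing magnitude. Then $w_l^2\le2/\min(l,k_0)$, and Gershgorin's theorem gives $\sum_{l\le k}w_l^4\le w_1^2(1+k\mu)$. Taking $k=\lceil\mu^{-1/2}\rceil$ yields
$$\eta\le k\mu+\frac4k+\frac{2\|D\|^2}{k_0}\le6\sqrt\mu+\frac{2\|D\|^2}{k_0}.\tag{9}$$

Let $p/m\to\infty$. Take $v=2\|\Sigma\|$ with the SNR bounded below, which includes noiseless data. For tight frames at fixed finite SNR, one may instead take $v=\|\Sigma\|$. In the following examples $\varepsilon\asymp m/p$, and (A2) and (A3) hold. Statements about random dictionaries hold with probability tending to one.

1. *Any dictionary with $\|D\|^2=O(A)$ and $\mu A\to0$.* Use $k_0=\lfloor1/\mu\rfloor$. The Welch bound gives $A=o(\sqrt m)$, so $\Delta(D)\le\|D\|^2=o(\lambda)$.
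2. *Normalized Gaussian columns, with $p=o(m^2/\log m)$.* Standard bounds [15] give $\|D\|^2=O(A)$, $\mu\to0$ and $k_0\asymp m/\log p$. Direct calculation gives $\mathbb E\Delta(D)\le1$.
3. *A normalized random selection of $m$ rows of the $p\times p$ Walsh–Hadamard matrix, with $p=o(m^2/\log^4m)$.* This frame is tight, $Q(d_j)$ is constant by symmetry, and $\mu=O(\sqrt{\log p/m})$ by Hoeffding's inequality. Its restricted isometry constant of order $k_0$ tends to zero whenever $k_0\log^4p=o(m)$ [16].

For the third family, Theorem 2(a) applies once $p\gg m^{3/2}$. Thus the original, unconstrained MRC identifies these dictionaries from the raw observations (1), at any fixed finite SNR, with $S$ of order $m^2/\log^5m$.

Theorem 2(b) applies if enough noise is added for $\lambda$ to grow slowly. With $M=I$, it covers every tight frame in the three families. It also covers the Gaussian family when $p\gg m\log^2m$. In that range Tyler's scatter estimator is consistent in operator norm [17], and its inverse square root is a suitable $M$.

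Next, consider the benchmark of [4], in which $c$ has $S$ entries equal to $S^{-1/2}$. Here $\kappa=1/\rho$, and $t>1$ exactly when $\rho<\rho_0=\mathbb P(|G_1|>1)=0.3173\ldots$. Hence
$$\gamma>0\ \text{ for }\rho\in(0,\rho_0)\cup(\tfrac13,1),\qquad\gamma<0\ \text{ for }\rho\in(\rho_0,\tfrac13).$$
The coefficient gap is $o(\mu)$ throughout, whereas [4] requires it to exceed $26\mu\sqrt{\log p}$.

The theorems extend to $N$ independent samples from (2). The increment $T_\Psi(y)-T_{\Psi'}(y)$ has subgaussian norm $O(p\max_i\|\psi_i-\psi_i'\|)$. Dudley's inequality [15] then bounds the expected uniform deviation of the sample mean from $F$ by $O(p\sqrt{mp/N})$. So both theorems hold in probability for empirical maximizers when $N\gg mp^3$.

Our guarantees concern the mean squared error over atoms. They do not assert exact recovery or provide an algorithm for global maximization. The case $\gamma=0$ remains open, as does unconstrained recovery for $p=O(m^{3/2})$ without added noise.

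## Appendix

For a measurable function $h$ of polynomial growth, let $\tilde h(x)=\mathbb Eh(x+\beta G)$. For $s\in[0,1]$, put
$$X_s=\sqrt{s\varepsilon}\,Dz+n_s,\qquad n_s\sim\mathcal N\big(0,(1-\beta^2)I-s\varepsilon DD^T\big),\qquad\Lambda(s)=\mathbb E\tilde h(X_s).$$
Then $\Lambda(0)=\mathbb Eh(G)$ and $\Lambda(1)=\mathbb Eh(y)$. Write $\partial_j$ for differentiation along $d_j$.

We repeatedly use $(x-a)_+\le x^2/(4a)$ for $a>0$. We also use Schur's bound: for $\Psi\in\mathcal D$, every positive integer entrywise power of $\Psi^T\Psi$ has norm at most $\|\Psi\|^2$.

**Lemma 5** (Interpolation Identity)**.** *We have*
$$\Lambda'(s)=\frac{s\varepsilon^2}{2p}\sum_{j,k}\mathbb E\Big[-\frac{z_j^4}3\,\partial_j^4\tilde h(X^1_{jk})+\frac{(z_j^2-z_k^2)^2}4\Big(\partial_j^4\tilde h(X^2_{jk})-\partial_j^2\partial_k^2\tilde h(X^3_{jk})\Big)\Big].\tag{10}$$
*Each $X^i_{jk}$ is obtained from $X_s$ by replacing $z_j,z_k$ with numbers bounded by $\sqrt p\,c_1$. Their signs are independent and uniform. Their magnitudes depend only on $|z_j|,|z_k|$ and independent auxiliary randomness.*

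*Proof.* Let $g(z)=\mathbb E_{n_s}\tilde h(X_s)$, with subscripts denoting partial derivatives. Gaussian differentiation gives
$$2s\Lambda'(s)=\sum_j\mathbb E(z_jg_j-g_{jj})=\sum_j\mathbb E(z_jg_j-z_j^2g_{jj})+\frac1p\sum_{j,k}\mathbb E(z_j^2-z_k^2)g_{jj},$$
where we used $\|z\|^2=p$.

In the first sum, average over $z_j=\pm a$ with the other coordinates fixed. The error formula for the trapezoidal rule gives
$$-\frac a4\int_{-a}^a(a^2-x^2)\,g_{jjjj}\big|_{z_j=x}\,dx.$$
This is $-a^4/3$ times a symmetric average of $g_{jjjj}$.

In the second sum, fix $j\ne k$. Let $B(u,u')$ be the average of $g_{jj}$ over $(z_j,z_k)=(\pm\sqrt u,\pm\sqrt{u'})$. Exchangeability gives
$$\mathbb E(z_j^2-z_k^2)g_{jj}=\tfrac12\mathbb E(z_j^2-z_k^2)\big(B(z_j^2,z_k^2)-B(z_k^2,z_j^2)\big).$$
The last difference is $z_j^2-z_k^2$ times the average of $\partial_uB-\partial_{u'}B$ along the segment joining the two arguments. Finally, $\partial_uB$ is half the average of $g_{jjjj}$ with $z_j$ uniform on $[-\sqrt u,\sqrt u]$ and $z_k=\pm\sqrt{u'}$. Likewise, $\partial_{u'}B$ is half an average of $g_{jjkk}$. Each fourth derivative of $g$ carries the factor $s^2\varepsilon^2$, which proves (10). □

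*Proof of Lemma 1.* By rotational symmetry, $\tilde h_\psi(x)=H(\xi,\zeta)$, where $\xi=\langle\psi,x\rangle$ and $\zeta=(\|x\|^2-\xi^2)/m$. The function $H$ does not depend on $\psi$. Write $H_{ab}=\partial_\xi^a\partial_\zeta^bH$ and $w=D^T\psi$.

*Step 1: each $H_{ab}$ has polynomial growth, uniformly in large $m$.* This is immediate for the fixed threshold. For the radial one, $h_\psi=R\,g(\xi/R)$ with $R=\sqrt\zeta$ and
$$g(u)=\big(|u|-t_m\sqrt{1+u^2/m}\big)_+\le|u|.$$
Smoothing along $\psi$ gives
$$J(\xi,R^2)=\frac{R^2}\beta\int g(u)\,\varphi\Big(\frac{Ru-\xi}\beta\Big)du.$$
Its derivatives are bounded by polynomials in $|\xi|$, $R$ and $1/R$.

Smoothing in the other directions gives $H(\xi,\zeta)=\mathbb EJ(\xi,\beta^2V_{m-1}/m)$. Here $V_k$ is noncentral chi-square with $k$ degrees of freedom and noncentrality $\nu=m\zeta/\beta^2$. These laws satisfy $\partial_\nu\mathbb E\,\phi(V_k)=\mathbb E\,\phi'(V_{k+2})$, as one sees from their Laplace transforms. Every fixed negative moment of $V_k/m$ is bounded for $k\ge m-1$ and large $m$. Positive moments grow polynomially in $\zeta$. This proves the claim.

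*Step 2: conditional means.* Evaluate $(\xi,\zeta)$ at any $X^i_{jk}$, with modified coefficient vector $z'$. Condition on $|z_j|,|z_k|$ and the modified magnitudes. We claim that, for $a+b\le4$,
$$\mathbb EH_{ab}(\xi,\zeta)=\bar H_{ab}+O(\varepsilon+m^{-1/2}),\qquad\bar H_{ab}=\mathbb EH_{ab}\big(\sqrt{1-\beta^2}\,G_1,1-\beta^2\big).\tag{11}$$

All unit projections of $X^i_{jk}$ are subgaussian with bounded constant, so $\xi$ and $\zeta$ have bounded moments. The squared norm of $X^i_{jk}$ has mean $(1-\beta^2)m+O(1)$ and variance $O(m+\varepsilon^2\|D^TD\|_F^2)=O(m)$. Replacing $\zeta$ by $1-\beta^2$ therefore costs $O(m^{-1/2})$.

Given all magnitudes, replace the signs in $\xi$ by Gaussians one at a time. The first three moments match, so this costs $O(\varepsilon^2Q(\psi))$. The resulting Gaussian has variance $1-\beta^2+s\varepsilon\sum_l(z_l'^2-1)w_l^2$. The last sum has mean $O(1)$ and, by the variance formula for sampling without replacement, variance $O(Q(\psi))$. Replacing the Gaussian variance by $1-\beta^2$ thus costs $O(\varepsilon)$. This proves (11).

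*Step 3: summation.* We have $\partial_j\xi=w_j$, and $\partial_j\zeta=O(1/m)$ in every fixed $L^r$. Also
$$\zeta_{jk}:=\partial_j\partial_k\zeta=\tfrac2m(\langle d_j,d_k\rangle-w_jw_k).$$
For all $j,k$, the chain rule gives
$$\partial_j^2\partial_k^2\tilde h_\psi=w_j^2w_k^2H_{40}+(w_j^2\zeta_{kk}+w_k^2\zeta_{jj}+4w_jw_k\zeta_{jk})H_{21}+(\zeta_{jj}\zeta_{kk}+2\zeta_{jk}^2)H_{02}+R_{jk}.$$
Every term of $R_{jk}$ contains a first derivative of $\zeta$, so
$$\mathbb E|R_{jk}|=O\Big(\frac{w_j^2|w_k|+|w_j|w_k^2}m+\frac{|w_j|+|w_k|}{m^2}+\frac1{m^3}\Big).$$
Use $A\le m$ together with
$$\sum_j w_j^2=O(A),\quad\sum_j|w_j|^3=O(\sqrt A),\quad\sum_j|w_j|=O(\sqrt{pA}),\quad\sum_{j,k}\zeta_{jk}^2=O(pA/m^2).$$
At a total cost of $O(\varepsilon^2m^{-1/2})$ in (10), we may then replace $\partial_j^4\tilde h_\psi$ and, for $j\ne k$, $\partial_j^2\partial_k^2\tilde h_\psi$ by
$$w_j^4H_{40}+\frac{12w_j^2}mH_{21}+\frac{12}{m^2}H_{02}\quad\text{and}\quad w_j^2w_k^2H_{40}+\frac{2(w_j^2+w_k^2)}mH_{21}+\frac4{m^2}H_{02}.$$

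Put $\kappa_m=\mathbb Ez_1^4$, so that $p^{-1}\sum_k\mathbb E(z_j^2-z_k^2)^2=2(\kappa_m-1)$. Applying (11) yields
$$\Lambda'(s)=\frac{s\varepsilon^2}2\Big[\frac{\kappa_m-3}6\bar H_{40}\,Q(\psi)+\Pi_m(\|w\|^2)+O(\varepsilon+m^{-1/2})\Big].$$
Here $\Pi_m$ is a quadratic independent of $\psi$, with $\Pi_m(x)=O(x^2/p+x/m+p/m^2)$. Thus $\Pi_m(\|w\|^2)=O(A/m)$, and it is constant in $\psi$ when $D$ is tight.

Finally, Gaussian integration by parts and dominated convergence give
$$\bar H_{40}\to\mathbb E\big[(G_1^4-6G_1^2+3)(|G_1|-t)_+\big]=2(t^2-1)\varphi(t).$$
Integrating over $s$ proves the lemma with $\gamma_m=(\kappa_m-3)\bar H_{40}/24$. □

*Proof of Lemma 2.* For $h=\mathbf 1\{|\langle\psi,\cdot\rangle|>u\}$ and $w=D^T\psi$, we have $|\partial_j^2\partial_k^2\tilde h|=O(w_j^2w_k^2)$. Hence (10) gives, uniformly in $u$,
$$\mathbb EN_u=p\,\mathbb P(|G_1|>u)+O(p\varepsilon^2).$$

We next show that $\operatorname{Var}N_u=O(pA)$. Write $y=X_1+\beta G$. Given $X_1$, Hermite expansion and Schur's bound show that the variance is at most $p\|\Psi\|^2$. The conditional mean has gradient of norm $O(\sqrt{pA})$ and Hessian of norm $O(A)$. By the Gaussian Poincaré inequality, $n_1$ contributes a further $O(pA)$.

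It remains to treat $g(z)=\mathbb E[N_u\mid z]$, for which $\|\nabla g\|^2=O(pA)$ and $|g_{jk}|=O(\varepsilon A)=O(1)$. Flipping sign $j$ changes $g$ by $\delta_j=O(|g_j|+1)$. Exchanging coordinates $j,k$ changes it by $\delta_{jk}=O(|g_j|+|g_k|+1)$. The Efron–Stein inequality and the spectral gap $2/p$ of random transpositions [18] give
$$\operatorname{Var}g=O\Big(\sum_j\mathbb E\delta_j^2+\frac1p\sum_{j,k}\mathbb E\delta_{jk}^2\Big)=O(pA).$$

Let $u_0=C(\varepsilon^2+m^{-1/2})$ with $C$ large. The range $|u-t_m|\le u_0$ contributes $O(pu_0^2)=O(p\varepsilon^4+A)$ to $\mathbb E\Gamma_\Psi(y)$. Outside it, the argument of the positive part in (5) has a negative mean, of magnitude at least a constant times $p\min(|u-t_m|,1)$. The expected integrand is therefore $O(A/\min(|u-t_m|,1))$. Its integral up to $u=\log p$ is $O(A\log p)$. Larger $u$ contribute $o(1)$, since the responses are subgaussian. □

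*Proof of Lemma 3.* Apply (10) to $h=1+\Gamma_\Psi$. Write $y_s=X_s+\beta G$. For large $m$, $\|h(y_s)\|_{L^2}\le p^2$.

For a tensor $T$ of order $n$, integration by parts gives
$$\nabla^n\tilde h(x)[T]=\beta^{-n}\,\mathbb E[h(x+\beta G)I_n(T)],$$
where $I_n(T)$ is the contraction of $T$ with the Hermite tensor of $G$. Hypercontractivity [19] gives $\|I_n(T)\|_{L^r}\le r^{n/2}\sqrt{n!}\,\|T\|_F$ for $r\ge2$.

Each $X^i_{jk}-X_s$ is a combination of $d_j,d_k$ with coefficients $O(\sqrt\varepsilon)$. Since $\tilde h$ is entire, we can expand (10) about $X_s$:
$$\Lambda'(s)=\mathbb E[h(y_s)W],\qquad W=\varepsilon^2\sum_{n\ge0}\frac{I_{n+4}(T_n)}{n!}.$$
The tensor $T_n$ is independent of $G$. It is a sum of at most $3\cdot2^n$ tensors which, up to the order of their factors, have the form
$$\frac1p\sum_{j,k}e_{jk}\,d_j^{\otimes a}\otimes d_k^{\otimes a'},\qquad|e_{jk}|\le C^{n+1}\varepsilon^{n/2},\tag{12}$$
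with either $a\ge4$ or $a,a'\ge2$.

Let $D_a$ have columns $d_j^{\otimes a}$. The Frobenius norm of (12) is at most $\max|e_{jk}|\,\|D_a\|\|D_{a'}\|$. Now $\|D_a\|^2$ is at most $p$ always, at most $\|D\|^2$ for $a\ge1$, and at most $1+\eta$ for $a\ge4$. In both cases, (4) gives $\|D_a\|\|D_{a'}\|=O(\sqrt p)$.

Take $r=\log p$, so that $r\varepsilon\le1$. Then
$$\|W\|_{L^r}\le\varepsilon^2\sqrt p\,r^2\sum_n\frac{C^{n+1}\sqrt{(n+4)!}}{n!}=O(p^{-0.1}\log^2p).$$
By Hölder's inequality, interpolation and $\Lambda\ge1$,
$$|\Lambda'(s)|\le\|W\|_{L^r}\,\Lambda(s)^{1-2/r}\,\|h(y_s)\|_{L^2}^{2/r}\le e^4\|W\|_{L^r}\Lambda(s).$$
Integrating $\Lambda'/\Lambda$ proves the lemma. □

*Proof of Lemma 4(i).* By homogeneity, $\mathbb E\Gamma_\Psi(G)\le\mathbb E\Gamma_\Psi(U)$, where $U$ is uniform on the sphere of radius $\sqrt m$. Here $\tau(U)=t_m$ and $\mathbb EN_{t_m}=S$.

For a bounded even function $g$, expansion in spherical harmonics [20] gives
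$$\operatorname{Var}\sum_ig(\langle\psi_i,U\rangle)=\sum_{k\ge2\text{ even}}v_k\sum_{i,l}P_k(\langle\psi_i,\psi_l\rangle).$$
Here $v_k$ is the squared norm of the degree-$k$ component of $g(U_1)$, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$.

For $k=2$, the inner sum is $\frac m{m-1}p\Delta(\Psi)$. For $k\ge4$, use Laplace's formula $P_k(w)=\mathbb E(w+\mathrm i\sqrt{1-w^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. It gives $|P_k(w)|\le2w^4+6/(m^2-1)$. So the inner sum is $p(1+o(1))$, uniformly in $k\ge4$.

For $g=\mathbf 1\{|x|>t_m\}$ we have $v_2\to a_2^2$, and hence $\sum_{k\ge4}v_k\to b$. With $Z=N_{t_m}-S$ and $\Delta=\Delta(\Psi)$, it follows that
$$\mathbb EZ^2\le p(b+2\Delta+o(1)),\qquad\operatorname{Var}(N_u-N_{t_m})=O\big(p(1+\Delta)|u-t_m|\big).\tag{13}$$

Fix a small $\delta>0$. For large $m$, the density of $|U_1|$ exceeds $f-\delta$ within $\delta^2$ of $t_m$. For $0<u\le\delta^2$, (13) therefore gives
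$$\mathbb E(N_{t_m+u}-S)_+\le\mathbb E\big(Z-p(f-2\delta)u\big)_++O\big((1+\Delta)/\delta\big).$$
The corresponding bound below $t_m$ has $-Z$ in place of $Z$. After integration, these two ranges contribute at most
$$\frac{\mathbb EZ^2}{2p(f-2\delta)}+O\big((1+\Delta)\delta\big).\tag{14}$$

For the upper remaining range, let $g$ rise linearly from $0$ at $t_m$ to $1$ at $t_m+\delta^2$, and be constant outside. The function $\sum_ig(|\langle\psi_i,U\rangle|)$ dominates $N_{t_m+\delta^2}$. Its mean is at most $S-pf\delta^2/4$, and its Lipschitz constant is $O(p/(\delta^2\sqrt m))$. Concentration on the sphere [15] shows that $\mathbb P(N_{t_m+\delta^2}>S)$ is exponentially small in $m$. The same argument applies to $\mathbb P(N_{t_m-\delta^2}<S)$.

Since $\Gamma_\Psi(U)=O(p\sqrt m)$, the remaining ranges contribute $o(1)$. A fixed $\delta$ in (14) gives the first assertion. Letting $\delta\to0$ gives the second. □

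*Proof of Lemma 4(ii).* Define
$$g_L=\sum_{k=4}^La_k\mathsf h_k,\qquad Z=\sum_j\omega_jg_L(\langle d_j,G\rangle),\qquad\theta=\frac Z{pf}.$$
By Hermite orthogonality and (4),
$$\mathbb EZ=0,\qquad\mathbb EZ^2=K_L(1)\|\omega\|^2+o(p).\tag{15}$$
Put $Y_i=|\langle\psi_i,G\rangle|-\tau(G)$. Evaluating the variational formula for $T_\Psi$ at $\tau+\theta$ gives
$$\Gamma_\Psi(G)\ge-S\theta+\sum_i\big(\theta\,\mathbf 1\{Y_i>0\}-e(Y_i,\theta)\big),\tag{16}$$
where $e(Y,\theta)=(Y-\theta)_+-Y_++\theta\mathbf 1\{Y>0\}$. This function is convex in $\theta$, lies in $[0,|\theta|]$, and vanishes unless $Y$ is between $0$ and $\theta$. Its integral over $Y$ is $\theta^2/2$.

Fix $i$. Write $\psi=\psi_i$, $Y=Y_i$ and $G=\xi\psi+G^\perp$. All estimates below are uniform in $\psi$.

*The linear term.* For a unit vector $d$ with $\langle d,\psi\rangle=w$, let
$$K(w)=\mathbb E[g_L(\langle d,G\rangle)\mathbf 1\{Y>0\}].$$
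Write $\langle d,G\rangle=w\xi+\sqrt{1-w^2}\,\xi'$. The event $Y>0$ is
$$|\xi|>R:=t_m\sqrt{(\xi'^2+V)/(m-t_m^2)},$$
with $V$ an independent $\chi^2_{m-2}$ variable. By symmetry in $\xi$ and $\xi'$, $K$ is an even polynomial of degree at most $L$.

Given $\xi'$, both $\mathbb E(R-t_m)$ and $\mathbb E(R-t_m)^2$ are $O((1+\xi'^4)/m)$. Integrate over $\xi$ and apply Taylor's formula in $R$. Uniformly on $[-1,1]$, this gives
$$K(w)=\sum_{k=4}^La_ka_{k,m}w^k+O(1/m),$$
where $a_{k,m}\to a_k$ are the Hermite coefficients of $\mathbf 1\{|x|>t_m\}$. Since the degree is fixed, the estimate holds coefficientwise. In particular, the coefficient of $w^2$ is $O(1/m)$.

The average of $g_L(\langle d,G\rangle)$ over uniform $d$ is a centered function of $\|G\|$. It is independent of the event $Y>0$, so $K$ averages to zero over $d$. Its constant coefficient is therefore $O(m^{-2})$. Thus $K(w)=K_L(w)+O(m^{-2}+w^2/m)+o(w^4)$. Summing over $j$ and using (4),
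$$\mathbb E[Z\,\mathbf 1\{Y>0\}]=\sum_j\omega_jK_L(\langle\psi,d_j\rangle)+o(1).\tag{17}$$

*The quadratic term.* Expand $Z=\sum_{l=0}^L\mathsf h_l(\xi)Z_l(G^\perp)$. Hermite orthogonality and Schur's bound give
$$\sum_{l\ge1}\mathbb EZ_l^2\le\mathbb E(\partial_\psi Z)^2=O(\|D\|^2\|D^T\psi\|^2)=O(A^2)=o(p).$$
Put $\theta_0=Z_0/(pf)$ and $\Theta=C\sum_{l\ge1}|Z_l|/(pf)$, with $C$ chosen so that $|\theta-\theta_0|\le\Theta$ whenever $|\xi|\le t+1$. Then $\mathbb E\Theta^2=o(1/p)$.

By hypercontractivity, every fixed $L^r$ norm of $\theta$, $\theta_0$ and $\Theta$ is $O(p^{-1/2})$. Outside an event of probability $O(p^{-4})$, all three are at most $p^{-1/4}$ in magnitude, and $\|G^\perp\|/\sqrt m$ is within $m^{-1/4}$ of one. The exceptional event contributes $o(1/p)$ to $\mathbb Ee(Y,\theta)$.

Off that event, $e(Y,\theta)\ne0$ forces $|\xi|\le t+1$. Convexity then gives $e(Y,\theta)\le\max_\pm e(Y,\theta_0\pm\Theta)$. This maximum has integral at most $(|\theta_0|+2\Theta)^2/2$ over $Y$. Given any $G^\perp$ satisfying the preceding bounds, $\theta_0$ and $\Theta$ are fixed, and $Y$ has density $f+o(1)$ on $[-2p^{-1/4},2p^{-1/4}]$. Consequently,
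$$\mathbb Ee(Y,\theta)\le\frac f2\,\mathbb E\theta^2+o(1/p).\tag{18}$$
Taking expectations in (16) and substituting (15), (17) and (18) proves the lemma. □
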